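# When Spiking Linear Dynamical Systems Fall Silent: A Spectral Threshold for Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Every spike costs energy, so a spiking filter should stop firing when its input stops. Clark et al. mapped linear dynamical systems (LDSs) onto integrate-and-fire neurons. They reported that firing persists, despite a stable dynamics matrix $A$, when the element-wise absolute value of $A$ has spectral radius at least one. Here, we ask whether one can tell from a stable $A$ and a finite input if the network will fall silent. We answer this question for the frame-level model in which opposite spikes cancel completely. When that radius is below one, the network always falls silent. When it equals one, the question is decidable for algebraic weights and PSPACE-complete for rational weights. Arbitrarily close above one, the question is undecidable once rational multiples of any one irrational number are also allowed as weights. Both lower bounds hold for matrices of arbitrarily small norm with $A^2=0$. A system which forgets its input in two frames can thus carry out a universal computation in its rounding errors.

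## 1 Introduction

Neuromorphic chips offer low-power computation with binary spikes [1], which makes them attractive for filters that run continuously. Clark, Livezey, Chang and Bouchard [2] showed how to run an LDS on such a chip by representing each signed coordinate with two nonnegative channels. They proved that the two-channel system is asymptotically stable exactly when $\rho(\operatorname{abs}(A))<1$, where $\rho$ is the spectral radius and $\operatorname{abs}$ acts element-wise. For the remaining stable matrices they rely on a circuit which cancels opposite spikes, and they remarked that the network then keeps firing after its input has ended. However, to our knowledge no one has asked *which* systems do this, or whether they can be recognized.

Existing theory suggests that recognition should be possible. With rational weights and no cancellation, the circuit is a finite abelian network. An irreducible network of this kind halts on all inputs if and only if its production matrix has spectral radius below one, and halting on a given input is decidable [3]. For chip-firing on directed multigraphs, the latter problem is NP-complete [4]. Conventional digital filters also have zero-input oscillations [5]. A stable filter which rounds to a grid has finitely many reachable states, so exhaustive search finds them [6]. Baier et al. [7] proved that reachability under such rounding is PSPACE-complete for matrices with no eigenvalue on the unit circle, although their hard instances are not stable.

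The spiking LDS belongs to neither class. Cancellation makes the order of spikes matter, and each neuron remembers its rounding error. We show that these features suffice for universal computation, however strongly $A$ contracts. We also show that $\rho(\operatorname{abs}(A))=1$ is exactly the boundary of decidability for algebraic weights. In particular, no computable criterion can turn the sufficient condition $\rho(\operatorname{abs}(A))<1$ into a characterization of silence for such weights.

## 2 Methods

We work at the level of frames, the time windows over which spikes are counted. A multiplication neuron of [2] starts at zero potential and subtracts its threshold when it fires. If its multiplier is $a\ge0$ and it has received $N$ spikes, then it has fired $\lfloor aN\rfloor$. Its response to the $N$-th spike is therefore

$$\delta_a(N)=\lfloor aN\rfloor-\lfloor a(N-1)\rfloor .$$

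The multipliers in [2] are rational, and we use the same rule for real ones. We write $\{y\}=y-\lfloor y\rfloor$.

Each nonzero element $a_{ij}$ of $A\in\mathbb R^{m\times m}$ has two multiplication neurons, one for each channel of coordinate $j$. We assume that opposite spikes reaching a coordinate in the same frame cancel completely, and that no spike overflows into the next frame. The state is then a vector $\mathbf x_t\in\mathbb Z^m$, with $\mathbf x_t=0$ for $t\le0$. Define

$$\mathbf N^\pm_t=\sum_{s\le t}\operatorname{ReLU}(\pm\mathbf x_s),\qquad F(\mathbf N)_i=\sum_j\operatorname{sgn}(a_{ij})\lfloor|a_{ij}|N_j\rfloor .$$

The spiking LDS with input $\mathbf u_t\in\mathbb Z^m$ is

$$\mathbf x_{t+1}=\mathbf u_{t+1}+\big[F(\mathbf N^+_t)-F(\mathbf N^+_{t-1})\big]-\big[F(\mathbf N^-_t)-F(\mathbf N^-_{t-1})\big].\tag{1}$$

Its non-spiking counterpart is $\bar{\mathbf x}_{t+1}=A\bar{\mathbf x}_t+\mathbf u_{t+1}$. We take the input matrix to be the identity, since the neurons of any other input matrix just produce some integer sequence $\mathbf u_t$. Integer weights act without error, and negating the input negates the state sequence.

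We call $A$ *stable* if $\rho(A)<1$. An input is *finite* if it is eventually zero, and we specify it frame by frame. The network *falls silent* if $\mathbf x_t$ is eventually zero. After the input has ended, a zero state stays zero, so a network which does not fall silent fires in every later frame. The *silence problem* asks whether Eq. 1 falls silent for a given stable $A$ and finite input.

In the hard instances of Theorems 3 and 4, all weights are at most one in magnitude and all inputs and states lie in $\{-1,0,1\}^m$. Each channel thus carries at most one spike per frame. These spikes can all occupy the same time-step of their frames, so only simultaneous spikes need to be cancelled.

## 3 Results

### 3.1 Two examples & the subcritical regime

Consider

$$A=\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad \mathbf u_1=\begin{pmatrix}0\\1\end{pmatrix},\quad\mathbf u_2=\begin{pmatrix}0\\-1\end{pmatrix},\quad\mathbf u_3=\begin{pmatrix}1\\1\end{pmatrix}.$$

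Here $A^2=0$ and $\rho(\operatorname{abs}(A))=1$. The first two inputs trigger no multiplication neuron, but they give the two components of $\mathbf N^+$ opposite parities, and likewise those of $\mathbf N^-$. A state $\pm(1,1)^T$ preserves this property and makes exactly one column fire. The next state is again $\pm(1,1)^T$, so the network fires forever.

The matrix $2A$ has integer elements, so its network is exact and falls silent after every finite input. Thus, *weakening every synapse can turn a silent network into a perpetually active one*, and $\rho(\operatorname{abs}(A))\ge1$ does not force spontaneous activity.

Below the threshold, the counting argument familiar from abelian networks [3] applies unchanged (Appendix A.i).

**Theorem 1.** *If $\rho(\operatorname{abs}(A))<1$, the network falls silent after every finite input, and*

$$\sum_t\operatorname{abs}(\mathbf x_t)\le(I-\operatorname{abs}(A))^{-1}\sum_t\operatorname{abs}(\mathbf u_t).$$

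### 3.2 Deciding silence

Stability keeps $\mathbf x_t$ bounded, so a network with rational weights has finitely many reachable states. With irrational weights, the membrane potentials take infinitely many values. At the threshold, however, all spike counts in a strongly connected component stay near a single line. The component is then a finite automaton reading an almost periodic word, and the method of Semenov [8, 9] applies (Appendix A.ii–A.iv).

**Theorem 2.** *The silence problem is in PSPACE for stable rational matrices. It is decidable for stable real algebraic matrices with $\rho(\operatorname{abs}(A))\le1$.*

### 3.3 Hiding a network in the rounding errors

Our lower bounds must sustain a computation using unbiased neurons and a matrix which erases every signal. We do this through an intermediate model.

A *token network* is a finite directed multigraph in which each edge $e$ has a sign $\sigma_e=\pm1$ and a mask $\mu_e(c)\in\{0,1\}$. A nonzero value at a node is a *token*. An edge passes the $c$-th token of its source if and only if $\mu_e(c)=1$. Formally, $\mathbf y_0=0$ and

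$$y_{\tau+1,v}=g_{\tau+1,v}+\sum_{e:w\to v}\sigma_e\,\mu_e(c_{\tau,w})\,y_{\tau,w},\tag{2}$$

where $g$ is a finite input and $c_{\tau,w}$ counts the tokens at $w$ up to and including step $\tau$. A run is *admissible* if all inputs and values lie in $\{-1,0,1\}$.

Fix a power of two $K\ge4$ and a number $0<\beta\le1/(2K)$. We use four kinds of edge, each with a *gain* equal to the fraction of tokens it passes.

| Edge | Mask $\mu(c)$ | Gain |
|---|---|---|
| plain | $1$ | $1$ |
| even | $1$ for even $c$, otherwise $0$ | $1/2$ |
| odd | $1$ for odd $c$, otherwise $0$ | $1/2$ |
| tape | $\sum_{j=0}^{K-1}\delta_\beta(c+j)$ | $K\beta$ |

Let $G_{vw}$ be the total gain of the edges from $w$ to $v$, and let $\Delta$ bound all in-degrees and out-degrees.

**Embedding lemma.** *For each token network and integer $q\ge1$, there is an explicit matrix $A$ with elements in $\{0,\pm\frac1K,\pm\frac1{qK},\pm\beta\}$, where $\beta$ occurs only if there are tape edges, such that*

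$$A^2=0,\qquad\rho(\operatorname{abs}(A))=\sqrt{\rho(G)},\qquad\|A\|_2^2\le\Delta\max\left(\frac{2q}K,\frac1q\right).\tag{3}$$

*Each input $g$ with an admissible run translates into an explicit finite input of Eq. 1. All inputs and states of this spiking LDS lie in $\{-1,0,1\}^m$, and it falls silent if and only if the token network does.*

Each token becomes a pair of opposite spikes on a block of coordinates. The potentials in a block are staggered so that only one column fires at a time. Two consecutive blocks stay synchronized, and together they read only the *diagonal* of a sign matrix. The non-spiking system sees the *row and column sums* of that matrix. We choose a matrix whose diagonal is all ones and whose sums are all zero (Appendix B). When $q\ge2$ is a power of two and $K=q^2$, Eq. 3 gives $\|A\|_2\le\sqrt{2\Delta/q}$.

### 3.4 Rational weights & PSPACE-completeness

Even edges are sensitive to the order of tokens, and we use this to build Boolean gates. Timing has been used for the same purpose in chip-firing [10]. To remain exactly at the threshold, we give the logic a loop gain below one and power it with a timer. The timer also has loop gain below one, but runs for exponentially many steps. A single loop of gain one stores the answer (Appendix C).

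**Theorem 3.** *The silence problem is PSPACE-complete for rational matrices with $A^2=0$ and $\rho(\operatorname{abs}(A))=1$. It remains so under either one of the following further restrictions: all elements lie in $\{0,\pm\frac14\}$, or $\|A\|_2\le\varepsilon$ for any fixed $\varepsilon>0$.*

### 3.5 Irrational weights & undecidability

Two neurons with the same irrational multiplier $\beta$ can store a counter $d$ as the difference of their input counts. Their potentials then differ by $d\beta$ modulo one. Miller used such an encoding for timed automata with irrational constants [11], but those automata can test exact equality. Spikes cannot: a large counter can imitate zero for arbitrarily long.

Our zero test maintains a bound $M$ on the counters, along with the two integers in $\{1,\dots,M\}$ which minimize and maximize $\{d\beta\}$. Once both of these have been distinguished from zero, every other integer in that range must have been distinguished too. This works for every irrational $\beta$, and the controller needs no information about its value (Appendix D.i–D.ii).

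**Theorem 4.** *Fix an irrational $\alpha\in(0,1)$ and $\varepsilon>0$. The silence problem is undecidable for matrices with elements in $\mathbb Q\cup\alpha\mathbb Q$, given symbolically, which satisfy*

$$A^2=0,\qquad\|A\|_2\le\varepsilon,\qquad\rho(\operatorname{abs}(A))\le1+\varepsilon .$$

*If $\alpha$ is computable, there is a single such matrix for which silence is undecidable as a function of the input.*

Taking $\alpha=\sqrt2-1$ shows that the constant $1$ in Theorem 2 cannot be increased.

### 3.6 Arbitrary inputs & steady-state error

One might hope that these effects need specially prepared inputs. If we require only that $A$ be nilpotent, the network can prepare the input itself (Appendix D.iii).

**Theorem 5.** *Fix an irrational $\alpha\in(0,1)$ and $\varepsilon>0$. From any two-counter machine one can construct a nilpotent $A$, with elements in $\mathbb Q+\alpha\mathbb Q$ and $\rho(\operatorname{abs}(A))\le1+\varepsilon$, together with a set of readout coordinates. Drive the first coordinate alone with any integer sequence which is not identically zero. Then the non-spiking readout is identically zero, and:*

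- *If the machine halts from empty counters, the spiking readout is eventually zero. If the input is also finite, the whole network falls silent.*
- *Otherwise, the spiking readout is nonzero in every sufficiently late frame.*

It is therefore undecidable whether such a single-input system falls silent after *all* finite inputs. Moreover, the long-run mean squared error of the readout is zero in the first case and at least one in the second. The residual covariance formula of [2] assumes independent, uniform remainders for both inputs and states. For these weights, no assumption on the statistics of a nonzero input alone can yield a computable formula valid for all stable matrices.

## 4 Discussion

Universal computation and undecidability are known for saturated linear networks [13, 14], for spiking networks with real-valued firing times [15], and for signed Hawkes processes [16]. Those models are nonlinear by design. The networks studied here are unbiased implementations of contracting linear maps, and the whole computation takes place in a residual of at most one spike per coordinate per frame.

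Our results suggest guaranteeing silence by design. The look-ahead transformation of digital filtering [17] rewrites the LDS as

$$\bar{\mathbf x}_t=A^k\bar{\mathbf x}_{t-k}+\sum_{i<k}A^i\mathbf u_{t-i}.$$

For stable $A$ and large $k$, we have $\rho(\operatorname{abs}(A^k))<1$. Theorem 1 then applies to the implementation with a $k$-frame delay line. The cost is this delay line and $k$ sets of input multipliers.

Our hard instances are finely tuned, and we have proved nothing about random matrices such as those simulated in [2]. Undecidability also needs an irrational weight, so Theorem 3 is the statement relevant to digital chips. The duration and intensity of spontaneous activity for a typical matrix remain open.

# Appendix

## A Upper bounds

Throughout this section, let $\mathbf b=\sum_t\operatorname{abs}(\mathbf u_t)$, $\mathbf N_t=\mathbf N_t^++\mathbf N_t^-$ and $\mathbf D_t=\mathbf N_t^+-\mathbf N_t^-$.

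### A.i Counting spikes

Apply the triangle inequality to Eq. 1, with one term per multiplication neuron, and sum over time. Since $\lfloor aN\rfloor\le aN$,

$$\mathbf N_t\le\mathbf N_{t+1}\le\mathbf b+\operatorname{abs}(A)\mathbf N_t.\tag{A.1}$$

If $\rho(\operatorname{abs}(A))<1$, then $(I-\operatorname{abs}(A))^{-1}$ is nonnegative, so $\mathbf N_t\le(I-\operatorname{abs}(A))^{-1}\mathbf b$. A bounded nondecreasing integer sequence is eventually constant. This proves Theorem 1.

### A.ii Bounded states & polynomial space

Summing Eq. 1 over time gives

$$\mathbf D_{t+1}=A\mathbf D_t+\sum_{s\le t+1}\mathbf u_s+\boldsymbol\epsilon_t,\qquad\|\boldsymbol\epsilon_t\|_\infty\le m .$$

For stable $A$, let $Y=\sum_{k\ge0}(A^k)^TA^k$, the unique solution of $Y-A^TYA=I$, and let $\lambda=\|Y\|_2$. Since $I\preceq Y\preceq\lambda I$, we have $A^TYA\preceq(1-1/\lambda)Y$. Hence $\|A^k\|_2\le\sqrt\lambda\,(1-1/\lambda)^{k/2}$, and

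$$\|\mathbf D_t\|_2\le2\lambda^{3/2}\left(\|\mathbf b\|_2+m^{3/2}\right).\tag{A.2}$$

Twice this quantity bounds $\mathbf x_t=\mathbf D_t-\mathbf D_{t-1}$.

For rational $A$, the matrix $Y$ solves a rational linear system, so this bound has polynomially many bits. After the input ends, the future is determined by $\mathbf x_t$ and by $\mathbf N_t^\pm$ modulo a common denominator of $A$. These configurations have polynomial size. Simulating for as many frames as there are configurations decides silence in polynomial space.

### A.iii Reduction to a finite automaton

Let $A$ be stable and algebraic, with $\rho(\operatorname{abs}(A))\le1$. We process its strongly connected components from upstream to downstream. If a component fires forever, so does the network. Otherwise we simulate it until it is silent, and its outputs become a known finite input to later components. Each diagonal block is stable. By Theorem 1, it remains to treat irreducible $\operatorname{abs}(A)$ with spectral radius one.

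Let $\mathbf v,\mathbf r>0$ be algebraic left and right Perron vectors of $\operatorname{abs}(A)$, with $\sum_jr_j=1/2$. By Eq. A.1, the vector $\mathbf b-(I-\operatorname{abs}(A))\mathbf N_t$ is nonnegative. Its inner product with $\mathbf v$ is the constant $\mathbf v^T\mathbf b$, so it is bounded.

Let $s_t=\sum_jN_{t,j}$. The kernel of $I-\operatorname{abs}(A)$ is spanned by $\mathbf r$, so this matrix is injective on vectors with sum zero. It follows that $\mathbf N_t-2s_t\mathbf r$ is bounded. Combining this with Eq. A.2, we can compute an integer $C$ such that

$$\big|N^\pm_{t,j}-\lfloor s_tr_j\rfloor\big|\le C,\qquad|x_{t,j}|\le C\qquad\text{for all }t,j.$$

Choose $s_*$ with $\lfloor s_*r_j\rfloor\ge2C+2$ for all $j$. For $s\ge s_*$, define the letter

$$w(s)=\Big(\delta_{r_j}(s+1),\ \ \delta_{|a_{ij}|}\big(\lfloor sr_j\rfloor+k\big)\Big)_{i,\,j,\,|k|\le2C}.$$

These letters belong to a finite alphabet. Simulate the network until its input has ended and either it is silent or $s_t\ge s_*$.

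From then on, a deterministic finite automaton reading $w$ can follow the network. It stores $\mathbf x_t$ and the offsets $N^\pm_{t,j}-\lfloor s_tr_j\rfloor$. These and $w(s_t)$ determine $\mathbf x_{t+1}$ through Eq. 1. If $\mathbf x_{t+1}=0$, the automaton enters an absorbing state $\bot$. Otherwise it advances by $s_{t+1}-s_t=\|\mathbf x_{t+1}\|_1$ letters and updates the offsets using the entries $\delta_{r_j}$. Transitions which would violate the bounds never occur in this run and may be defined arbitrarily. We must decide whether $\bot$ is reached.

### A.iv Deciding whether the automaton stops

A *factor* of $w$ is a finite block of consecutive letters. We first show that the set of factors is decidable and that every factor recurs with bounded gaps.

Let $o_a=0$ for irrational $a$, and let $o_a=1/(2d)$ for rational $a$ with denominator $d$. For integers $N\ge2$,

$$\delta_a(N)=-\big\lfloor\{aN+o_a\}-a\big\rfloor,$$

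and neither $aN+o_a$ nor $a(N-1)+o_a$ is an integer. For $N=\lfloor sr_j\rfloor+k$, we also have

$$aN=s\,ar_j+a\big(o_{r_j}-\{sr_j+o_{r_j}\}+k\big).$$

Let $\boldsymbol\gamma$ list the numbers $r_j$ and $|a_{ij}|r_j$. These formulas express $w(s)$ as $W(s\boldsymbol\gamma\bmod1)$ for an explicit semialgebraic function $W$ on a torus. No floor or fractional part is evaluated at an integer, so $W$ is constant near each point $s\boldsymbol\gamma$ with $s\ge s_*$.

By Kronecker's theorem, these points are dense in the group

$$\Gamma=\{\boldsymbol\theta:\ \mathbf h\cdot\boldsymbol\theta\in\mathbb Z\text{ for every integer vector }\mathbf h\text{ with }\mathbf h\cdot\boldsymbol\gamma\in\mathbb Z\}.$$

Rotation by $\boldsymbol\gamma$ is minimal on $\Gamma$, so they visit every nonempty relatively open subset with bounded gaps. A basis for the lattice of such $\mathbf h$ is computable by linear algebra in a number field. Thus $\Gamma$ is an explicit semialgebraic set.

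A word $f_0\cdots f_k$ is therefore a factor if and only if

$$\{\boldsymbol\theta\in\Gamma:\ W(\boldsymbol\theta+i\boldsymbol\gamma)=f_i\text{ for }0\le i\le k\}$$

has nonempty interior in $\Gamma$. In that case it recurs with bounded gaps. The condition is decidable by Tarski's decision procedure for real closed fields.

Semenov's theorem [8] now applies, and we include the short argument needed here. For a factor $f$, let $R(f)$ be the set of states other than $\bot$ which can be reached by reading $f$ from some state. Start with any nonempty factor $f$. Find by search a length $\ell$ such that every factor of length $\ell$ contains $f$. Inspect all factors $f'$ of length at most $\ell+1$ which begin and end with $f$. Each satisfies $R(f')\subseteq R(f)$. If some inclusion is strict, replace $f$ by that $f'$ and repeat. This process terminates because $R(f)$ shrinks.

At termination, let $f'=fh$ span two consecutive occurrences of $f$. It has length at most $\ell+1$, so $R(fh)=R(f)$. Reading $h$ therefore permutes $R(f)$ and sends none of its states to $\bot$. Hence the run reaches $\bot$ if and only if it does so by the end of the first complete occurrence of $f$ that it reads. This proves Theorem 2.

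## B Proof of the embedding lemma

### B.i The matrix

Let $H$ be the Kronecker power of $\begin{pmatrix}1&1\\-1&1\end{pmatrix}$ of order $K/2$, and set

$$S=\begin{pmatrix}H&-H\\-H&H\end{pmatrix},$$

with indices read modulo $K$. The elements of $S$ are $\pm1$, its diagonal is all ones, its row sums vanish, and $\|S\|_2^2=2K$. Rows $i$ and $i+K/2$ are opposite, and these indices have the same parity. Hence the even rows sum to zero, as do the odd rows.

Let $L=qK$. Give each node $v$ coordinates $(v,j)$ for $0\le j<K$, and each edge $e$ coordinates $(e,i)$ for $0\le i<L$. Let $\beta_e=\beta$ for tape edges and $\beta_e=1/K$ otherwise. For even or odd edges, let $\pi_e(i)\in\{0,1\}$ indicate that $i$ has the corresponding parity. For other edges, let $\pi_e(i)=1$. For each edge $e:w\to v$, set

$$a_{(e,i),(w,j)}=\beta_eS_{ij},\qquad a_{(v,j),(e,i)}=\frac{\sigma_e\pi_e(i)}L .$$

All other elements are zero. Listing node coordinates first, we may write $A=\begin{pmatrix}0&A_2\\A_1&0\end{pmatrix}$.

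The vanishing row sums of $S$ give $A_1A_2=0$. The vanishing sums of its even rows and of its odd rows give $A_2A_1=0$. Thus $A^2=0$.

With $J$ the all-ones matrix of order $K$, we have $\operatorname{abs}(A_2)\operatorname{abs}(A_1)=G\otimes J/K$. Thus $\rho(\operatorname{abs}(A))^2=\rho(G)$.

Each edge has one source and one target, so $A_1^TA_1$ and $A_2A_2^T$ are block diagonal. An edge contributes $\beta_e^2qS^TS$ to a block of the first, with norm at most $2q/K$. It contributes $L^{-2}\sum_i\pi_e(i)J$ to a block of the second, with norm at most $1/q$. Since $\|A\|_2=\max(\|A_1\|_2,\|A_2\|_2)$, Eq. 3 follows.

### B.ii The dynamics

A *doublet* of sign $y=\pm1$ is the pair of values $(y,-y)$ in consecutive frames. Suppose that a coordinate carries only non-overlapping doublets. Each doublet raises both of its spike counts by one. By Eq. 1, a weight $a$ with $|a|\le1$ transmits the $N$-th doublet if and only if $\delta_{|a|}(N)=1$. It does so one frame later and multiplies the sign by $\operatorname{sgn}(a)$.

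During the first $2L-2$ frames, we *prime* the network by sending $j$ input doublets to each $(v,j)$ and $i$ input doublets to each $(e,i)$. No multiplication neuron fires, because $\beta_ej<1$ and $i/L<1$.

We then deliver each nonzero $g_{\tau,v}$ as a doublet of that sign on all coordinates of $v$, starting at frame $2L+2\tau$. We claim that the state represents $y_{\tau,v}$ in the same way, with zero represented by two empty frames. By induction on $\tau$, it suffices to follow one edge $e:w\to v$.

*From the source to the edge.* The $c$-th token of $w$ is doublet number $c+j$ at $(w,j)$. Column $j$ transmits it exactly when $c+j$ is one of the numbers $p_k=\lceil k/\beta_e\rceil$, $k\ge1$. Since $\beta_e\le1/K$, we have $p_1\ge K$ and $p_{k+1}-p_k\ge K$. Transmission therefore occurs for $c$ in the disjoint ranges

$$p_k-K+1,\ \dots,\ p_k,\tag{B.1}$$

through the single columns $j=K-1,\dots,0$ in that order. Thus the $h$-th transmitted token uses the column $j\equiv-h\pmod K$. If this token has sign $y$, every coordinate $(e,i)$ receives a doublet of sign $yS_{ij}$.

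For a tape edge, the ranges B.1 are exactly the set where $\mu_e(c)=1$. For any other edge, they cover all $c\ge1$, so $h=c$.

*From the edge to the target.* This doublet is number $h+i$ at $(e,i)$. Only the column $i\equiv-h\pmod L$ can transmit it. For that column $i\equiv j\pmod K$, so $S_{ij}=1$, and also $i\equiv h\pmod2$.

In every case, each coordinate of $v$ therefore receives $\sigma_e\mu_e(c)(y,-y)$, two frames after the source. Adding the contributions of all edges and the input gives Eq. 2. Admissibility ensures that the sum is again a doublet or zero. This completes the induction and proves the lemma. The dimension and the input length are polynomial in $L$ and in the sizes of the token network and its input.

## C Boolean circuits

### C.i Gates

Divide time into cycles of $T$ steps. We describe the activity of a node during a cycle by a polynomial in $z$, whose coefficient of $z^k$ is the value at step $k$. A node *carries a bit* $a$ if its activity is $az^k$ for a fixed $k$. Chains of plain edges form signed sums of delayed signals. We suppress delays common to all terms.

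Let $E$ denote an even edge. If its source emits an even number of tokens in every cycle, then $E$ keeps the second, fourth, and subsequent even-numbered tokens of each cycle. For bits $a$ and $b$,

$$E(az+az^2)=az^2,\tag{C.1}$$

$$E(a+bz-bz^2+az^3)+bz^2-az^3=ab\,(z+z^2).\tag{C.2}$$

Indeed, for $(a,b)=(0,0),(1,0),(0,1),(1,1)$, the first term of Eq. C.2 equals $0,\ z^3,\ -z^2,\ z+z^3$, respectively. Applying Eq. C.2 and then Eq. C.1 gives an AND gate.

Given a *power bit* $\omega\ge a$, the difference $\omega-a$ gives a NOT gate. Every Boolean circuit thus becomes an acyclic token network of polynomial size, with all values in $\{-1,0,1\}$. It evaluates the circuit in cycles with $\omega=1$. It is inactive in cycles where $\omega$ and all input bits are zero. For a sufficiently large polynomial $T$, we can delay the outputs so that they return to the input nodes at the start of the next cycle. We call these the *state nodes*.

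For $a\le\omega$, we also have

$$E\big(\omega+az-(\omega-a)z^2\big)+\omega z^2=a(z+z^2).\tag{C.3}$$

Applying Eq. C.3 and then Eq. C.1 gives an *attenuator*, which reproduces $a$ exactly. Define the gain of a path as the product of its edge gains. There are two paths from $a$ through the attenuator, and each contains two even edges, so their total gain is $1/2$.

### C.ii Hardness at the threshold

Consider a deterministic polynomial-space machine which always halts. From its input, we can construct in polynomial time a $k$-bit initial configuration, a circuit for the next configuration, and a circuit for an acceptance bit. We arrange that the computation ends at the all-zero configuration, which is a fixed point and is reached within $2^k$ steps. We also arrange that the acceptance bit equals one exactly once if the machine accepts, and never otherwise. Our token network has three parts.

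*Timer.* Join nodes $v_0,\dots,v_{k-1}$ in a chain of even edges. From each $v_i$, add an odd edge followed by a plain chain back to $v_0$, so that every round trip takes $T$ steps. Inject one token at $v_0$. The $c$-th token of $v_0$ reaches $v_i$ if and only if $2^i$ divides $c$, and it returns unless $2^k$ divides $c$. The timer thus supplies $\omega=1$ for exactly $2^k$ cycles. Its round trips have total gain $\sum_{i<k}2^{-i-1}<1$.

*Logic.* Implement the circuits as in Section C.i, using $n$ edges. The paths from state nodes to outputs have total gain at most $2^n$. Pass each next-configuration bit through $n+1$ attenuators before returning it to its state node. The paths from state nodes to their first return to a state node now have total gain at most $1/2$. Inject the initial configuration in the first cycle. The configuration is zero by the time the power ends, so the run is admissible and the logic then stops.

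*Latch.* Feed the acceptance bit to a node with a positive plain self-loop. This node fires forever if and only if the machine accepts.

The matrix $G$ is block triangular with respect to these parts. In the timer, every directed cycle meets $v_0$, and in the logic, every directed cycle meets a state node. In both blocks the first-return paths have total gain below one. The gains of all walks within these blocks therefore have a finite sum, so both have spectral radius below one. The latch has spectral radius one. Hence $\rho(G)=1$.

Apply the embedding lemma with $K=4$ and $q=1$ to obtain elements in $\{0,\pm\frac14\}$. Alternatively, take $K=q^2$, where $q$ is the least power of two with $q\ge\max(2,2\Delta/\varepsilon^2)$, to obtain $\|A\|_2\le\varepsilon$. Both reductions take polynomial time, and the network falls silent if and only if the machine rejects. PSPACE is closed under complement, so this and Theorem 2 prove Theorem 3.

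## D Counters

### D.i A zero test without equality

A *controller* is a finite automaton with several heads, all starting at the same nonnegative integer position. In each cycle it advances some of the heads by one. A head arriving at position $p$ reports $\delta_\beta(p)$. The controller has no other access to the positions.

*For each two-counter machine, one can construct an eight-head controller which simulates it for every irrational $\beta\in(0,1)$ and every common starting position.*

Use one head as a reference, and let $p$ be its position. A head at $p+d$ is a register with value $d\ge0$. To increment a register, advance its head. To decrement it, advance all the other heads. To *idle*, advance all heads, which preserves every register.

Define the carry

$$\chi_d(p)=\lfloor(p+d)\beta\rfloor-\lfloor p\beta\rfloor-\lfloor d\beta\rfloor=\big\lfloor\{p\beta\}+\{d\beta\}\big\rfloor\in\{0,1\}.$$

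An idle step from $p-1$ to $p$ changes $\chi_d$ by $\delta_\beta(p+d)-\delta_\beta(p)$, which the controller observes. After seeing one change, it knows $\chi_d$ for as long as it keeps idling. The formula for $\chi_d$, together with the density of every tail of the sequence $\{p\beta\}$, gives three facts:

1. $\chi_0$ is identically zero, while for $d\ge1$ the carry $\chi_d$ changes infinitely often.
2. If $\{d\beta\}\le\{d'\beta\}$, then $\chi_d(p)\le\chi_{d'}(p)$ for all $p$.
3. If $d\ne d'$, then $\chi_d$ and $\chi_{d'}$ differ infinitely often.

*Comparison.* Let $d$ and $d'$ be distinct and positive. Idle until both carries are known and they differ. This happens by facts 1 and 3. By fact 2, the register with carry one has the larger fractional part.

*Zero test.* Keep registers $M$, $\mathrm{lo}$ and $\mathrm{hi}$, where $\mathrm{lo}$ minimizes and $\mathrm{hi}$ maximizes $\{d\beta\}$ over $1\le d\le M$. Initially, increment all three to one. To test a register with $0\le d\le M$, idle until $\chi_{\mathrm{lo}}$ and $\chi_{\mathrm{hi}}$ have each changed. This terminates by fact 1.

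During the test there is a position with $\chi_{\mathrm{lo}}=1$ and a position with $\chi_{\mathrm{hi}}=0$. If $d\ge1$, fact 2 gives $\chi_d=1$ at the former and $\chi_d=0$ at the latter. Thus $d=0$ if and only if $\chi_d$ did not change during the test.

*Raising the bound.* Let $M_0$ be the current value of $M$, and let $X$ and $X'$ be spare registers equal to zero.

1. Count $M$ down to zero while counting $X$ and $X'$ up. Only values in $\{0,\dots,M_0\}$ are tested.
2. Increment $X$ and $X'$, so that both equal $M_0+1$.
3. Compare $X$ with $\mathrm{lo}$ and with $\mathrm{hi}$, from which it is distinct. If it gives a new minimum or maximum, exchange its name with that of the corresponding register.
4. Exchange the names of $X'$ and $M$. The zero test is now valid up to $M_0+1$.
5. Count $X$ down to zero.

The assignment of names to heads is stored in the finite control. Raising the bound before every increment of a simulated counter keeps both counters at most $M$. Every instruction is therefore simulated correctly in finite time. The eight heads are the reference, the two counters, $M$, $\mathrm{lo}$, $\mathrm{hi}$, $X$ and $X'$.

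### D.ii From counters to spikes

Implement the finite control as in Section C.i, with $\omega$ as one of its state bits. Inject the initial state with $\omega=1$. For each head, the circuit outputs a token when that head should advance. This token enters a tape edge of its own, whose output returns as a state bit in the next cycle.

The $c$-th advance of a head thus returns the tape mask $\mu(c)$. Since $\beta\le1/(2K)$, the ranges B.1 are separated by zeros of $\mu$. A run of ones starts at $c$ if and only if $\delta_\beta(c+K-1)=1$. By remembering the previous mask value, initially zero, the control recovers the reports of a head which starts at position $K-1$.

While the machine runs, the circuit keeps $\omega=1$. When the machine halts, the circuit sets all outputs to zero. The run is admissible, and it falls silent if and only if the machine halts. The graph, and hence $\Delta$, depends on neither $K$ nor $\beta$.

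Now replace each edge by a path of $k$ edges, the first with the original sign and mask and the others positive and plain. This slows the run by a factor of $k$ and preserves $\Delta$. At most $\Delta$ walks of length $k$ end at any node, and each has gain at most one. Hence $\rho(G)\le\Delta^{1/k}$.

Choose $k$ with $\Delta^{1/(2k)}\le1+\varepsilon$ and a power of two $q\ge\max(2,2\Delta/\varepsilon^2)$. Apply the embedding lemma with $K=q^2$ and $\beta=\alpha/(2K)$. Halting of two-counter machines from empty counters is undecidable [12], which proves the first part of Theorem 4.

For the second part, fix a two-counter machine whose halting from counters $(c,0)$ is undecidable as a function of $c$ [12]. Give its controller two external input bits and start it in a waiting state. The first bit makes it raise the bound, increment the first counter, and wait again. The second starts the machine. If $\alpha$ is computable, so is $\delta_\beta$, and we can determine by simulation when the controller is waiting. We can therefore compute from $c$ a finite input which sends the first signal $c$ times and then the second. The matrix does not depend on $c$.

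### D.iii Removing the dependence on the input

Connect one coordinate to three others with weights $1$, $\alpha$ and $1-\alpha$. Connect these to an output coordinate with weights $1$, $-1$ and $-1$. We call this circuit a *fuse*. Its non-spiking output is identically zero.

After a delay of two frames, its cumulative spiking output is $\varphi(N^+)-\varphi(N^-)$, where $N^\pm$ are the spike counts of its first coordinate. Since $\alpha$ is irrational,

$$\varphi(N)=N-\lfloor\alpha N\rfloor-\lfloor(1-\alpha)N\rfloor=\begin{cases}0&N=0,\\1&N\ge1.\end{cases}$$

The fuse thus emits $+1$ for its first positive input, $-1$ for its first negative input, and nothing else.

Place in series a fuse, the exact difference filter $y_t\mapsto y_t-y_{t-1}$, and a second fuse. Suppress the fixed delays, and suppose that the first nonzero input has sign $\sigma$ and occurs at frame $t$. The difference filter outputs zero before $t$, then $\sigma$ at $t$, and then $-\sigma$ or $-2\sigma$ at $t+1$. The second fuse therefore emits exactly one doublet $(\sigma,-\sigma)$, whatever the later input.

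Take the network constructed in the first part of Section D.ii, and declare its coordinates to be the readout. The input it needs, including priming, is a finite sum of delayed doublets. A delay line with integer taps generates this input from the doublet of the second fuse. Every nonzero input thus produces the same readout, up to a time shift and the sign $\sigma$. This readout is eventually zero if the machine halts, and otherwise it is nonzero in every sufficiently late frame. The non-spiking readout is identically zero because of the fuses.

The added coordinates form an acyclic graph upstream of the readout. They fall silent after any finite input, keep the full matrix nilpotent, and leave $\rho(\operatorname{abs}(A))$ unchanged. This proves Theorem 5.
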